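\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Ham}{\operatorname{Ham}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}

\title{Robust Inference in Probabilistic Circuits\\ Is Hard to Approximate if One-Way Functions Exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural Probabilistic Circuits (NPCs) classify an input by predicting $K$ attributes and reasoning over them with a probabilistic circuit. When the classes are far apart in the attribute space, the reasoning step can in principle correct attributes that an attacker has corrupted. We ask whether the tractability of the circuit makes this correction efficient. It does when the supports of the classes are separated, but we show that it can fail once an exponentially small probability mass is exempted from the separation.

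Assuming one-way functions secure against polynomial-size adversaries, for all constants $\Gamma\geq2$ and $\epsilon\in(0,1)$ we construct smooth, decomposable, deterministic circuits of linear size and constant depth with two properties. Some classifier tolerates $R=\Omega(K)$ corrupted attributes with error at most $2^{-K^{1-\epsilon}}$. Yet a polynomial-time attack on only $R/\Gamma$ attributes makes a sample of either class computationally indistinguishable from a benign sample of the other. Consequently, the benign and adversarial accuracies of every polynomial-size classifier sum to $1+o(1)$, even if it knows the distribution exactly. With subexponentially secure pseudorandom generators, the factor $\Gamma$ grows to $K^{\Omega(1/\log\log K)}$ for circuits of size $K^{1+o(1)}$. For some fixed factor above one, one-way functions make robust classification hard already for two fully observed tree-structured Bayesian networks.
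\end{abstract}

\section{Introduction}

Concept bottleneck models~\citep{cbm} predict a class through a layer of human-understandable attributes. Neural Probabilistic Circuits (NPCs)~\citep{npc} place a probabilistic circuit~\citep{spn} on top of this layer, so that the relation between attributes and classes is described by a model with exact, linear-time inference. Such a model also offers a defense against adversarial attacks. Attributes are redundant, and a reasoning module that knows their joint distribution may recover the class after several of them have been corrupted.

\citet{rnpc} turn this idea into the Robust NPC (RNPC). They collect a set $V_y$ of likely attribute assignments for each class $y$ and decode Hamming neighborhoods of these sets. The procedure enumerates the sets, which takes exponential time in the worst case, and they name scalability as a limitation. For benign inputs, \citet{generative} recently replaced enumeration by a single pass through the circuit. It is natural to expect a similar remedy under attack. \emph{If the circuit represents the true distribution exactly, can an efficient inference procedure attain the robustness that this distribution permits, at least approximately?}

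Known hardness results for robust classification~\citep{blpr,dnv} do not answer this question. They place a pseudorandom generator, a hard function, or a hard-to-decode code inside the data distribution. These distributions have no small probabilistic circuits. A circuit evaluates likelihoods, marginalizes any set of attributes, and computes the mass of any Hamming ball. In particular, it always yields an efficient robust classifier when the supports of the classes are far apart (Proposition~\ref{prop:ball}).

In this paper, we show that the answer is nevertheless negative if one-way functions exist. Our data distributions contain no pseudorandomness; they are assembled from independent coins and equality constraints. The attacker supplies the pseudorandomness. Moving a sample to the other class requires a vertex cover of a graph that is determined by some of the coins. By overwriting these coins with a pseudorandom string, the attacker obtains an unusually small cover, and no efficient observer can tell. The saving is a constant factor, and it multiplies when circuits are substituted into the leaves of circuits.

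The paper makes three contributions.
\textbf{1)} Assuming one-way functions, we prove that efficient inference cannot in general approximate the optimal robust radius within any constant factor, even for deterministic, tree-shaped circuits of linear size (Theorem~\ref{thm:main}). Under a subexponential assumption, the factor is $K^{\Omega(1/\log\log K)}$ for circuits of almost linear size (Theorem~\ref{thm:subexp}).
\textbf{2)} Assuming one-way functions, we prove hardness for a fixed factor when each class is a tree-structured Bayesian network, as in the classifier of \citet{chowliu} (Theorem~\ref{thm:trees}).
\textbf{3)} We give an efficient rule for all smooth, decomposable circuits whose robust error against $r\geq1$ corrupted binary attributes is within a factor $2^{O(r\log K)}$ of the optimum. Under the same assumption as in 2), this factor cannot be lowered to $2^{r^{1-\epsilon}}$.

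\section{Preliminaries}

\subsection{Neural probabilistic circuits}

Let $Y\in\mathcal{Y}$ be the class and $A=A_{1:K}$ the attributes, each taking values in a finite set. A \emph{probabilistic circuit} is a rooted directed acyclic graph whose leaves are univariate distributions and whose inner nodes are products or convex combinations. Its size $|S|$ is its number of edges. It is \emph{smooth} if the children of each sum node involve the same variables, and \emph{decomposable} if the children of each product node involve disjoint variables. It is \emph{deterministic} if, on every input, each sum node has at most one nonzero child.

We call a circuit \emph{simple} if it has all three properties, its graph is a tree, and every leaf is the indicator of one value. The LearnSPN algorithm~\citep{learnspn} used in NPCs also outputs smooth, decomposable trees.

Throughout, the circuit equals the true joint distribution $\PP(Y,A)$. We consider a recognition model that outputs one value per attribute, so that the reasoning module is an \emph{inference rule} $h$ mapping attribute vectors to classes. Point masses are a special case of the probability vectors used in NPCs, so our lower bounds also cover procedures that accept such vectors.

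A rule has \emph{size} $T$ if it is computed by a Boolean circuit with at most $T$ gates. This Boolean circuit may depend arbitrarily on $\PP$. Polynomial-size rules therefore include every polynomial-time inference procedure, even after unlimited training or preprocessing.

\subsection{Threat model}

An attacker with budget $r$ sees $(A,Y)$ and changes at most $r$ attributes. Write $\Ham$ for Hamming distance and $\BB(a,r):=\{a':\Ham(a,a')\leq r\}$. The distance between two sets is the minimum distance between their elements. Corollary~\ref{cor:lp} transfers the main result to norm-bounded attacks on the input.

\begin{definition}
The \emph{robust error} of a deterministic rule $h$, and the optimal robust error, are
\[
\Err_r(h):=\PP\bigl(\exists\,\tilde a\in\BB(A,r):h(\tilde a)\neq Y\bigr),\qquad \Err_r^*:=\min_h\Err_r(h).
\]
\end{definition}

In our lower bounds, $Y$ is a uniform bit and $\PP_y$ denotes the law of $A$ given $Y=y$. Two distributions are \emph{$(T,\delta)$-indistinguishable} if every Boolean circuit of size $T$, called a \emph{test}, accepts them with probabilities that differ by at most $\delta$. Random coins do not help a test, since they can be fixed by averaging. For a randomized map $F$, let $F(\mu)$ be the law of its output on a sample of $\mu$.

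\begin{definition}
A \emph{$(T,\delta)$-undetectable attack} with budget $r$ is a pair of randomized maps $F_0,F_1$, each changing at most $r$ attributes, such that $F_y(\PP_y)$ is $(T,\delta)$-indistinguishable from $\PP_{1-y}$ for both $y$.
\end{definition}

\begin{proposition}[Trade-off under an undetectable attack]\label{prop:tradeoff}
Under such an attack, every rule $h$ of size $T$, possibly randomized, satisfies
\[
\bigl|\,\PP(h(A)=Y)+\PP(h(F_Y(A))=Y)-1\,\bigr|\leq\delta .
\]
If $h$ is deterministic, then $\Err_r(h)\geq(1-\delta)/2$.
\end{proposition}

A \emph{family} of circuits is indexed by all large integers $\lambda$, has $K=K(\lambda)\geq\lambda$ attributes, and is constructible in time $\poly(K)$. For a family, \emph{efficient} means time $\poly(K)$. \emph{Indistinguishable} and \emph{undetectable} refer to the parameters $(p(K),1/p(K))$, for every polynomial $p$ and all sufficiently large $\lambda$.

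\section{Understanding the complexity of robust inference}

We first record what tractability does provide. RNPC measures a neighborhood of each class under the predicted attributes. Exchanging the two roles gives the \emph{ball rule}, which measures a neighborhood of the predicted attributes under each class:
\[
h_r(\tilde a):=\arg\max_{y\in\mathcal{Y}}\ \PP\bigl(Y=y,\ A\in\BB(\tilde a,r)\bigr).
\]
Ties are broken in a fixed order. All proofs are in Appendix~\ref{app:proofs}.

\begin{proposition}[Robustness of the ball rule]\label{prop:ball}
For every smooth, decomposable circuit and every integer $r\geq1$, the rule $h_r$ can be evaluated with $O(|\mathcal{Y}|\,|S|\,r^2)$ arithmetic operations. If $v_{2r}$ is the number of points in a Hamming ball of radius $2r$, then
\[
\Err_r(h_r)\leq(1+v_{2r})\,\Err_r^* .
\]
\end{proposition}

Thus, whenever perfect robustness is possible, it is possible efficiently. The guarantee becomes vacuous once $\Err_r^*$ exceeds $1/v_{2r}$. Our main results show that a limitation of this kind is unavoidable.

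\begin{assumption}[One-way functions]\label{as:owf}
There is a one-way function secure against polynomial-size Boolean circuits. Equivalently~\citep{hill}, there is a polynomial-time generator $G:\{0,1\}^\lambda\to\{0,1\}^{1000\lambda}$ whose output on a uniform seed is $(p(\lambda),1/p(\lambda))$-indistinguishable from uniform, for every polynomial $p$ and all large $\lambda$.
\end{assumption}

\begin{assumption}[Subexponential security]\label{as:subexp}
For some $\kappa\in(0,1)$, there is such a generator whose output is $(2^{\lambda^\kappa},2^{-\lambda^\kappa})$-indistinguishable from uniform for all large $\lambda$.
\end{assumption}

\begin{theorem}[Hardness for every constant factor]\label{thm:main}
Under Assumption~\ref{as:owf}, fix constants $\Gamma\geq2$ and $\epsilon\in(0,1)$. There is a family of simple circuits over a uniform binary class and $K$ binary attributes, of size $O(K)$ and depth $O(\log\Gamma)$, together with radii $R=\Omega(K)$, such that:
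\begin{enumerate}
\item[(a)] the benign attributes determine the class, so ordinary inference has zero benign error;
\item[(b)] $\Err_R^*\leq 2^{-K^{1-\epsilon}}$;
\item[(c)] there is an efficient undetectable attack with budget $R/\Gamma$.
\end{enumerate}
The constants in $O(K)$ and $\Omega(K)$ depend on $\Gamma$.
\end{theorem}

By Proposition~\ref{prop:tradeoff}, every polynomial-size rule has robust error at least $1/2-o(1)$ at radius $r=R/\Gamma$. A polynomial-size rule with $99\%$ benign accuracy has about $1\%$ adversarial accuracy. By part (b), this trade-off is purely computational. Moreover, one attack defeats all these rules, without querying any of them.

The theorem also shows that the factor in Proposition~\ref{prop:ball} is close to the best possible on a logarithmic scale. For binary attributes, that factor is $2^{O(r\log K)}$. On the circuits of Theorem~\ref{thm:main}, every polynomial-size rule is worse than the optimum by a factor of at least $2^{K^{1-\epsilon}}/3\geq2^{r^{1-\epsilon}}$ for large $K$.

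\begin{theorem}[Hardness for an almost polynomial factor]\label{thm:subexp}
Under Assumption~\ref{as:subexp}, fix $\epsilon\in(0,1)$. There are $\gamma>0$, a family of simple circuits of size $K^{1+o(1)}$ over a uniform binary class and $K$ binary attributes, and radii $R\geq K^{1-o(1)}$, such that (a) and (b) hold and there is an efficient $(K^{\log K},K^{-\log K})$-undetectable attack with budget $R/K^{\gamma/\log\log K}$.
\end{theorem}

Depth is used only to enlarge the factor. For some factor above one, hardness holds in a classical model without latent variables.

\begin{theorem}[Hardness for two trees]\label{thm:trees}
Under Assumption~\ref{as:owf}, there are an absolute constant $g>1$ and a family in which $\PP_0$ and $\PP_1$ are fully observed tree-structured Bayesian networks, on different trees and over a fixed finite alphabet, with the following properties. The benign attributes determine the class, and $\Err_R^*\leq2^{-K^{\Omega(1)}}$ for some $R=\Omega(K)$. However, there are efficient maps $F_0,F_1$ with budget $R/g$ such that $F_0(\PP_0)$ and $F_1(\PP_1)$ are indistinguishable. Hence $\Err_{R/g}(h)\geq1/2-o(1)$ for every polynomial-size rule $h$.
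\end{theorem}

\begin{corollary}[Norm-bounded attacks on the input]\label{cor:lp}
Under Assumption~\ref{as:owf}, fix $p\in[1,\infty)$, $\Gamma\geq2$, and $\epsilon\in(0,1)$. There is a family of simple circuits of linear size over a uniform binary class and inputs $X=A\in\{0,1\}^K\subset\mathbb{R}^K$, together with radii $\ell$, such that some classifier has robust error at most $2^{-K^{1-\epsilon}}$ against all real perturbations of $p$-norm at most $\ell$, while an efficient undetectable attack has $p$-norm at most $\ell/\Gamma$.
\end{corollary}

Here the recognition model is rounding, and the sufficient-attributes and complete-information assumptions of~\citep{npc,rnpc} hold exactly. The attack also defeats polynomial-size classifiers that bypass the attribute layer.

\section{Constructing circuits with undetectable attacks}

We now describe the construction. It first creates a constant gap between the distance of the classes and the cost of an attack, and then amplifies this gap.

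\subsection{Notation and definitions}

Fix the generator $G$ and let $n:=1000\lambda$. We say that $G$ is $(T,\delta)$-\emph{secure} if its output is $(T,\delta)$-indistinguishable from uniform. To compose distributions, we use one alphabet $\Sigma$ for both classes and attributes.

\begin{definition}
An \emph{$(m,d,c,\eta)$-code} consists of distributions $P_\sigma$ on $\Sigma^m$, subsets $V_\sigma$ of their supports, and randomized maps $F_{\sigma\to\tau}$. For all distinct $\sigma,\tau\in\Sigma$, we require that:
\begin{enumerate}
\item[(i)] every word in the support of $P_\sigma$ begins with $\sigma$;
\item[(ii)] $P_\sigma(V_\sigma)\geq1-\eta$ and $\Ham(V_\sigma,V_\tau)\geq d$;
\item[(iii)] $F_{\sigma\to\tau}$ changes at most $c$ symbols of any word in the support of $P_\sigma$.
\end{enumerate}
The code is \emph{$(T,\delta)$-deceptive} if each $F_{\sigma\to\tau}(P_\sigma)$ is $(T,\delta)$-indistinguishable from $P_\tau$. Its \emph{gap} is $d/c$.
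\end{definition}

A \emph{vertex cover} of a set of edges is a set of vertices that meets every edge. The next lemma gives graphs whose covers are smaller for pseudorandom strings than for random strings. Each graph is the union of two graphs with components of constant size.

\begin{lemma}[Row--column graphs]\label{lem:graph}
There is an absolute constant $D\geq1$ such that the following can be constructed in time $\poly(\lambda)$: an integer $N$ with $100n\leq N\leq\poly(\lambda)$, a set $U$ with $|U|\leq DN$, an integer $b\in[0,|U|]$, and two partitions of $U$, into rows and into columns. Rows and columns have size at most $D$, and a row meets a column in at most one vertex.

Let $E_0$ be the set of pairs within a row and $E_1$ the set of pairs within a column. There is an efficiently computable map $z\mapsto H(z)\subseteq E_1$ on $\{0,1\}^n$ such that:
\begin{enumerate}
\item[(i)] each column has an index $i\in[n]$, and the edges of $H(z)$ in that column depend only on $z_i$;
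\item[(ii)] given a seed $w$, a cover of $E_0\cup H(G(w))$ of size at most $b$ can be found in time $\poly(\lambda)$;
\item[(iii)] given any $z$, a cover of $E_0\cup H(z)$ of size at most $b+0.5N$ can be found in time $\poly(\lambda)$;
\item[(iv)] for all but a $2^{-5\lambda}$ fraction of $z$, every cover of $E_0\cup H(z)$ has size at least $b+0.41N$.
\end{enumerate}
\end{lemma}

We call $z$ \emph{typical} if it satisfies the conclusion of (iv).

\subsection{The construction}

\paragraph{Intuition.}
Class 0 imposes equalities along the rows, and class 1 imposes equalities along the columns. Each class factorizes into small pieces, so each has a small circuit. To turn one class into the other, an attacker must break all equalities of the first kind and create all equalities of the second. A single changed attribute can serve its row and its column at once, so the changed attributes need only form a vertex cover of the union. A truly random $z$ forces a large cover. The attacker writes $z=G(w)$ instead and uses a small one. The output reveals nothing about the cover beyond $z$, so detecting the attack amounts to breaking $G$.

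\paragraph{Two distributions.}
Let $q$ be the least power of two with $q\geq100D^2$, and let $\Sigma:=\{0,\dots,q-1\}^{2D}$. Identify the bits $0,1$ with two symbols of $\Sigma$. Give each edge of $E_0\cup E_1$ two \emph{ports}, one at each endpoint, with values in $\{0,\dots,q-1\}$. The attribute of a vertex is the list of its ports, padded with zeros to a symbol of $\Sigma$. A word consists of $n$ attributes holding a string $z$, followed by the $|U|$ vertex attributes.

An edge is \emph{tied} if its ports receive one common uniform value, and \emph{free} if they receive independent uniform values. For $E\subseteq E_0\cup E_1$, let $\nu_E$ be the law of the ports when the edges of $E$ are tied and the others are free, independently across edges. Define two distributions on words:
\[
\mu_0:\ z\text{ is uniform and the ports follow }\nu_{E_0};\qquad
\mu_1:\ z\text{ is uniform and the ports follow }\nu_{H(z)} .
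\]

\paragraph{Attack.}
Suppose that $E$ and $E'$ are disjoint and that $C$ covers $E\cup E'$. To \emph{rewire} from $E$ to $E'$, choose for each edge of $E\cup E'$ its first endpoint in $C$. For an edge of $E$, resample the port at that endpoint uniformly. For an edge of $E'$, overwrite that port with the opposite port. Only attributes in $C$ change.

The map $f_{01}$ draws a uniform seed $w$, overwrites $z$ with $G(w)$, and rewires from $E_0$ to $H(G(w))$ using the cover of Lemma~\ref{lem:graph}(ii). The map $f_{10}$ keeps $z$ and rewires from $H(z)$ to $E_0$ using the cover of Lemma~\ref{lem:graph}(iii).

\paragraph{Base code.}
A word of $P_\sigma$ consists of the symbol $\sigma$, followed by one independent \emph{slot} for each element of $\Sigma$. Slot $\sigma$ is drawn from $\mu_1$ and all other slots from $\mu_0$. The map $F_{\sigma\to\tau}$ sets the first symbol to $\tau$, applies $f_{10}$ to slot $\sigma$, and applies $f_{01}$ to slot $\tau$.

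\paragraph{Composition.}
Let $P^{(1)}_\sigma:=P_\sigma$ and $F^{(1)}_{\sigma\to\tau}:=F_{\sigma\to\tau}$. To sample $P^{(t)}_\sigma$, draw an \emph{outer word} $a\sim P_\sigma$ and replace each symbol $a_k$ by an independent \emph{block} drawn from $P^{(t-1)}_{a_k}$. The map $F^{(t)}_{\sigma\to\tau}$ reads $a$ from the first symbols of the blocks and draws $a'=F_{\sigma\to\tau}(a)$. For every $k$ with $a'_k\neq a_k$, it then applies $F^{(t-1)}_{a_k\to a'_k}$ to block $k$, with fresh coins.

\subsection{Theoretical analysis}

\subsubsection{A constant gap}

\begin{lemma}[Distance and attack cost]\label{lem:pair}
There are subsets $W_0,W_1$ of the supports of $\mu_0,\mu_1$ with $\mu_y(W_y)\geq1-2^{-4\lambda}$ and $\Ham(W_0,W_1)\geq b+0.39N$. The map $f_{10}$ changes at most $b+0.5N$ attributes, and $f_{10}(\mu_1)=\mu_0$. The map $f_{01}$ changes at most $b+0.01N$ attributes. If $G$ is $(T,\delta)$-secure, then $f_{01}(\mu_0)$ is $(T-\poly(\lambda),\delta)$-indistinguishable from $\mu_1$.
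\end{lemma}

Compared with the distance bound, one direction saves $0.38N$ changes and the other spends at most $0.11N$ extra. The base code uses each direction once, so a net saving remains.

\begin{lemma}[Base code]\label{lem:base}
The base code is an $(m,d,c,\eta)$-code with
\[
d/c\geq g:=1+\tfrac1{10D},\qquad \lambda\leq m\leq\poly(\lambda),\qquad m=O(d),\qquad \eta=|\Sigma|\,2^{-4\lambda}.
\]
If $G$ is $(T,\delta)$-secure, the code is $(T-\poly(\lambda),\delta)$-deceptive. Each $P_\sigma$ has a simple circuit of depth at most $6$ with $O(1)$ leaves per attribute.
\end{lemma}

\subsubsection{Amplifying the gap}

\begin{lemma}[Composition multiplies the gap]\label{lem:compose}
For every $t\geq1$, the composed code is an $(m^t,d^t,c^t,m^t\eta)$-code, and its maps run in time $m^t\poly(\lambda)$. If the base code is $(T,\delta)$-deceptive, the composed code is $(T-O(m^t),m^t\delta)$-deceptive. Each $P^{(t)}_\sigma$ has a simple circuit of depth at most $6t$ with $2^{O(t)}$ leaves per attribute.
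\end{lemma}

The constants in the $O(\cdot)$ terms of these two lemmas are absolute. The gap $g^t$ therefore grows exponentially with the depth. Theorem~\ref{thm:main} follows by taking $t=O(\log\Gamma)$, and Theorem~\ref{thm:subexp} by taking $t=\Theta(\log K/\log\log K)$. In both cases, independent repetition reduces the optimal robust error to $2^{-K^{1-\epsilon}}$.

\section{Related work}

\paragraph{Computational limits of robust classification.}
\citet{blpr} observe that uniform strings are far from the range of a pseudorandom generator, so the two distributions admit a robust classifier but no efficient one. We use this observation in Lemma~\ref{lem:graph}(iv). Recording the class in one fragile coordinate is also a device from this line of work~\citep{bpr}. \citet{dnv} give further hard tasks with efficient, classifier-independent attacks, including tasks based on linear codes whose densities can be evaluated. Decoding random noise is already hard for those codes, whereas a probabilistic circuit decodes independent noise optimally in linear time. Our question is different: \emph{does hardness persist when the data distribution supports all of these queries?}

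\paragraph{Robust inference in a known model.}
\citet{mrt} and \citet{fms} compute near-optimal robust predictions by local algorithms. Their running times grow with the number of admissible corruptions, which is exponential in $r$ in our setting. \citet{hopkinsli} prove robustness guarantees for belief propagation in the broadcast model, where both classes share one tree. The optimal robust error for two classes can be expressed through optimal transport~\citep{bcm}.

\paragraph{Hard operations on probabilistic circuits.}
Operations on two circuits with incompatible decompositions are often intractable~\citep{atlas}. Closest to our work, \citet{otpc} use this to prove that computing the $\infty$-Wasserstein distance between two circuits is coNP-hard. We also exploit incompatibility. However, hardness of computing a distance does not by itself imply hardness of classification: the ball rule succeeds on separated supports without ever verifying that they are separated.

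Our proof of Lemma~\ref{lem:graph} combines PCPs of proximity~\citep{bghsv,dr,dinur} with the reductions of \citet{py} and \citet{karp}. The composition is a randomized form of code concatenation~\citep{forney}. Amplifying a constant gap by repeated products is familiar from hardness of approximation; see, for example,~\citep{hr}.

\section{Discussion}

\paragraph{Relation to RNPC.}
Our results do not contradict the bound of~\citep{rnpc} showing that the circuit in an NPC does not amplify perturbations of the attribute predictions. They limit the ability to correct those perturbations. Our instances have sets $V_0,V_1$ that carry almost all the mass and lie more than $2R$ apart. Class-wise integration over these sets would be robust, but no polynomial-size rule can reproduce it. These sets are not obtained by thresholding probabilities, as the sets in RNPC are. We make no hardness claim under the additional promise that the thresholded sets are separated.

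\paragraph{Necessity of the assumption.}
In the family of Theorem~\ref{thm:main}, $K=\poly(\lambda)$. The distributions $F_0(\PP_0)$ and $\PP_1$ are efficiently samplable, statistically far by (b), and indistinguishable by (c). Such a pair exists only if pseudorandom generators exist~\citep{goldreich}. A cryptographic assumption is therefore needed for a result of this form. A related converse appears in~\citep{dnv}.

\paragraph{Limitations.}
The theorems concern specially constructed circuits, and the constants are large. They rule out a general efficient procedure but do not predict the behavior of circuits learned from natural data. Our two classes decompose the attributes in different ways, and the proofs do not apply when a single decomposition is shared by the whole circuit. We also do not know whether the factor in Theorem~\ref{thm:subexp} can be raised to $K^{\Omega(1)}$.

\section{Conclusions}

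An exact tractable model makes robust inference efficient when the supports of the classes are separated. If one-way functions exist, this fails in general when only all but an exponentially small mass is separated, even if the attacker's budget is reduced by any constant factor. Guarantees for scalable robust NPCs must therefore rely on properties beyond smoothness, decomposability, determinism, and a large distance between typical samples.

\appendix

\section{Proofs of the theoretical results}\label{app:proofs}

\subsection{The trade-off and the ball rule}

\begin{proof}[Proof of Proposition~\ref{prop:tradeoff}]
Use $h$ as a test. For each $y$, the probability that $h$ outputs $y$ on $F_y(\PP_y)$ is within $\delta$ of the probability that it outputs $y$ on $\PP_{1-y}$. Averaging over $y$, the adversarial accuracy is within $\delta$ of the benign error. This is the first claim. For deterministic $h$, both accuracies are at least $1-\Err_r(h)$, so $2(1-\Err_r(h))\leq1+\delta$.
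\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ball}]
Fix $y$ and $\tilde a$, and let $\xi$ be a formal variable. Replace each class leaf $p$ by $p(y)$, and each leaf $p$ over $A_k$ by $p(\tilde a_k)+(1-p(\tilde a_k))\xi$. By smoothness and decomposability, the root evaluates to $\sum_a\PP(y,a)\,\xi^{\Ham(a,\tilde a)}$. Computing modulo $\xi^{r+1}$ costs $O(r^2)$ operations per edge. The sum of the remaining coefficients is the score of $y$.

Let $h^*$ attain $\Err_r^*$. Call a pair $(y,a)$ \emph{safe} if $h^*$ equals $y$ throughout $\BB(a,r)$. Let $u(a)$ be the total probability of the unsafe pairs with attribute vector $a$, so that $\sum_au(a)=\Err^*_r$.

Suppose that $(y,a)$ is safe and that $h_r(\tilde a)=y'\neq y$ for some $\tilde a\in\BB(a,r)$. Since $h^*(\tilde a)=y$, every pair $(y',a')$ with $a'\in\BB(\tilde a,r)$ is unsafe. Therefore,
\[
\PP(y,a)\leq\PP\bigl(Y=y,A\in\BB(\tilde a,r)\bigr)\leq\PP\bigl(Y=y',A\in\BB(\tilde a,r)\bigr)\leq\sum_{a'\in\BB(a,2r)}u(a').
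\]
Each $a$ belongs to at most one safe pair, and each $a'$ lies in $v_{2r}$ balls of radius $2r$. Hence the safe pairs on which $h_r$ can be made to err have total probability at most $v_{2r}\Err_r^*$. The unsafe pairs add at most $\Err_r^*$.
\end{proof}

\subsection{Row--column graphs}

We use two published results.

\begin{fact}[PCPs of proximity~\citep{bghsv,dr,dinur}]\label{fact:pcpp}
There are an absolute integer $Q$ and a polynomial-time algorithm that maps a Boolean circuit $\mathcal{C}$ with input $x\in\{0,1\}^s$ to a CNF formula $\psi(x,\pi)$ with at most three literals per clause, such that:
\begin{enumerate}
\item[(i)] given $x$ with $\mathcal{C}(x)=1$, an assignment $\pi$ that satisfies every clause can be computed in polynomial time;
\item[(ii)] if $x$ differs from every satisfying input of $\mathcal{C}$ in more than $s/50$ positions, then every $\pi$ violates at least a $1/Q$ fraction of the clauses.
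\end{enumerate}
\end{fact}

This is the constant-query verifier with proximity parameter $1/50$, with each local check written as a 3-CNF of constant size. The running time in (i) is used only to make the attack efficient.

\begin{fact}[Expanders~\citep{py,dinur}]\label{fact:exp}
There is an absolute constant $D_0$ such that, for every $k$, a loopless multigraph on $k$ vertices with the following properties can be constructed in time $\poly(k)$. Its maximum degree is at most $D_0$, and every set of $j\leq k/2$ vertices has at least $j$ outgoing edges.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
\textbf{Step 1: random strings are far from the range of $G$.}
For a bit $\beta$, let $G_\beta(w)$ be $G(w)$ with $\beta$ added modulo $2$ to every coordinate. Let $I$ be the set of all strings $G_\beta(w)$, so $|I|\leq2^{\lambda+1}$. Call $z$ \emph{far} if $\Ham(z,I)\geq0.45n$. By Hoeffding's inequality and a union bound, a uniform $z$ fails to be far with probability at most
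\[
2^{\lambda+1}e^{-2(0.05)^2n}=2^{\lambda+1}e^{-5\lambda}\leq2^{-5\lambda}.
\]

\textbf{Step 2: a formula that measures this distance.}
Apply Fact~\ref{fact:pcpp} to the circuit that accepts $x=(v,w,\beta)$ exactly when $v=G_\beta(w)$. Its input length is $s=n+\lambda+1\leq2n$. Let $L$ be the number of clauses of $\psi$. By repeating every clause $100$ times, we may assume $L\geq100$. Put $N:=nL$.

The formula $\phi_z$ consists of $Qn$ copies of each clause of $\psi$ and, for each $i\in[n]$, $L$ copies of the unit clause ``$v_i=z_i$''. It has at most $(3Q+1)N$ literal occurrences, and it has two properties.

\begin{enumerate}
\item[(P1)] Given $(w,\beta)$, we can efficiently find an assignment that violates exactly $L\cdot\Ham(z,G_\beta(w))$ clauses. Indeed, set $v=G_\beta(w)$ and use Fact~\ref{fact:pcpp}(i).
\item[(P2)] If $z$ is far, every assignment violates at least $0.41N$ clauses. Indeed, if $x$ is more than $s/50$ positions from every satisfying input, then at least $(L/Q)\cdot Qn=N$ clauses are violated. Otherwise, $\Ham(v,I)\leq0.04n$. Then $\Ham(v,z)\geq0.41n$, and at least $0.41N$ of the added unit clauses are violated.
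\end{enumerate}

\textbf{Step 3: bounded occurrences.}
Replace each occurrence of a variable in $\phi_z$ by a fresh copy of that variable. Place the graph of Fact~\ref{fact:exp} on the copies of each original variable. For each of its edges $\{\alpha,\alpha'\}$, add the \emph{equality clauses} $\alpha\vee\neg\alpha'$ and $\neg\alpha\vee\alpha'$. Call the result $\phi'_z$.

Each variable now occurs at most $2D_0+1$ times, and no clause contains a variable twice. The string $z$ affects only the signs in the $N$ added unit clauses, and each variable occurs in at most one of those.

Property (P1) carries over by giving all copies of a variable the same value. For (P2), take any assignment of $\phi'_z$ and an original variable with $k$ copies, of which $j\leq k/2$ hold the minority value. At least $j$ of its equality clauses are violated. Flipping these $j$ copies repairs all of its equality clauses and breaks at most $j$ other clauses. Doing this for every original variable yields an assignment of $\phi_z$ with no more violations than before. Thus (P2) carries over as well.

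\textbf{Step 4: the graph.}
Let $U$ be the set of literal occurrences in $\phi'_z$. A row is the set of occurrences in one clause, and a column is the set of occurrences of one variable. These do not depend on $z$, and a row meets a column at most once. The size bounds hold with $D:=(2D_0+1)(3Q+1)$.

Let $H(z)$ join two occurrences in a column when their signs are opposite. By Step 3, the signs in a column depend on at most one bit of $z$. Assign index $1$ to the columns that depend on none. This proves (i).

Let $b$ be $|U|$ minus the number of clauses. An independent set of $E_0\cup H(z)$ is a choice of mutually consistent literals from distinct clauses. From an assignment that violates $j$ clauses, we obtain one by choosing a true literal in each satisfied clause. Its complement is a cover of size $b+j$. Conversely, the complement of a cover of size $b+j$ extends to an assignment that violates at most $j$ clauses.

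Now (ii) follows from (P1) with $\beta=0$. For (iii), take $w=0^\lambda$. One of the complementary strings $G_0(w),G_1(w)$ is within $n/2$ of $z$, so (P1) gives at most $N/2$ violations. Finally, (iv) follows from (P2) and Step 1.
\end{proof}

\subsection{A constant gap}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
\textbf{Typical sets.}
Say that an edge \emph{agrees} in a word if its two ports are equal. Let $W_0$ consist of the words in the support of $\mu_0$ in which at most $N/100$ edges of $E_1$ agree. Let $W_1$ consist of the words in the support of $\mu_1$ in which $z$ is typical and at most $N/100$ edges of $E_0$ agree.

The sets $E_0$ and $E_1$ are disjoint, and each has at most $D^2N/2$ edges. Under $\mu_y$, the edges of $E_{1-y}$ are free, so they agree independently with probability $1/q$. The expected number that agree is at most $N/200$. By the Chernoff bound, this number exceeds $N/100$ with probability at most $e^{-N/600}\leq2^{-5\lambda}$. Together with Lemma~\ref{lem:graph}(iv), this gives $\mu_y(W_y)\geq1-2\cdot2^{-5\lambda}\geq1-2^{-4\lambda}$.

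\textbf{Distance.}
Take $a\in W_0$ and $a'\in W_1$, and let $z'$ be the string in $a'$. Let $C$ be the set of vertices whose attributes differ in $a$ and $a'$. An edge with no endpoint in $C$ has the same ports in both words.

If such an edge is in $E_0$, it agrees in $a$ and hence in $a'$, so there are at most $N/100$ of these. If it is in $H(z')$, it agrees in $a'$ and hence in $a$, so there are at most $N/100$ of these too. Adding at most $0.02N$ vertices to $C$ therefore gives a cover of $E_0\cup H(z')$. Since $z'$ is typical, $\Ham(a,a')\geq|C|\geq b+0.39N$.

\textbf{Attacks.}
The map $f_{10}$ changes only its cover. The map $f_{01}$ changes its cover and at most $n\leq0.01N$ attributes of $z$. This gives the two budgets.

For any fixed cover, rewiring from $E$ to $E'$ maps $\nu_E$ exactly to $\nu_{E'}$. Indeed, it acts independently on different edges. Resampling one port of a tied edge makes it free, and copying one port of a free edge to the other makes it tied.

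Conditioning on $z$ now shows that $f_{10}(\mu_1)=\mu_0$. Conditioning on $w$, which is independent of the input, shows that the output of $f_{01}$ on $\mu_0$ is $G(w)$ followed by a sample of $\nu_{H(G(w))}$.

Consider the procedure that takes a string $z$ and appends a sample of $\nu_{H(z)}$. It is computed exactly by a randomized Boolean circuit of size $\poly(\lambda)$, since $q$ is a power of two. It outputs $\mu_1$ when $z$ is uniform, and $f_{01}(\mu_0)$ when $z=G(w)$. A test for these two distributions therefore gives a test for $G$ with the same advantage and $\poly(\lambda)$ more gates.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:base}]
\textbf{Parameters.}
The length is $m=1+|\Sigma|(n+|U|)$, so $\lambda\leq m\leq|\Sigma|(D+2)N$. Let $V_\sigma$ consist of the words that begin with $\sigma$, have slot $\sigma$ in $W_1$, and have all other slots in $W_0$. A union bound gives $P_\sigma(V_\sigma)\geq1-\eta$.

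Words of $V_\sigma$ and $V_\tau$ differ in at least $b+0.39N$ positions in each of the slots $\sigma$ and $\tau$. We may thus take $d:=2b+0.78N$, and then $m=O(d)$. The map $F_{\sigma\to\tau}$ changes at most
\[
1+(b+0.5N)+(b+0.01N)\leq c:=2b+0.52N
\]
symbols. Since $b\leq DN$,
\[
\frac dc=1+\frac{0.26N}{2b+0.52N}\geq1+\frac{0.26}{2D+0.52}\geq1+\frac1{10D}.
\]

\textbf{Deception.}
The slots of $F_{\sigma\to\tau}(P_\sigma)$ are independent. Each has the same law as under $P_\tau$, except that slot $\tau$ follows $f_{01}(\mu_0)$ in place of $\mu_1$. Fix the other slots by averaging and apply Lemma~\ref{lem:pair}.

\textbf{Circuits.}
Any distribution on at most $D$ attributes can be written as a \emph{table}: a sum over its at most $|\Sigma|^D$ assignments, each represented by a product of indicators. A table is a simple circuit of depth $2$.

Under $\mu_0$, every tied edge lies within a row. Hence the rows and the bits of $z$ are mutually independent, and $\mu_0$ is a product of tables. Under $\mu_1$, the columns are independent given $z$. By Lemma~\ref{lem:graph}(i), the conditional law of a column $J$ with index $i$ is a table $p_{J,z_i}$ that depends only on $z_i$. Thus
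\begin{equation}\label{eq:mu1}
\mu_1(z,a)=\prod_{i=1}^n\ \sum_{\beta\in\{0,1\}}\frac12\,\mathbf{1}[z_i=\beta]\prod_{J\text{ with index }i}p_{J,\beta}(a_J).
\end{equation}
This is a simple circuit of depth $5$. One more product node gives $P_\sigma$. Each attribute appears in at most $2|\Sigma|^D$ leaves.
\end{proof}

\subsection{Amplifying the gap}

\begin{proof}[Proof of Lemma~\ref{lem:compose}]
We use induction on $t$. The case $t=1$ is Lemma~\ref{lem:base}, with $V^{(1)}_\sigma:=V_\sigma$. Write $s_t:=1+m+\dots+m^{t-1}$, so that $s_t=1+ms_{t-1}\leq m^t$.

\textbf{Parameters.}
The outer word begins with $\sigma$, so the first block follows $P^{(t-1)}_\sigma$ and also begins with $\sigma$. Likewise, block $k$ begins with $a_k$, so the attack reads the outer word correctly.

Let $V^{(t)}_\sigma$ consist of the words whose outer word $a$ lies in $V_\sigma$ and whose $k$-th block lies in $V^{(t-1)}_{a_k}$ for every $k$. By induction and a union bound, its complement has probability at most $\eta+ms_{t-1}\eta=s_t\eta$.

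Two words from $V^{(t)}_\sigma$ and $V^{(t)}_\tau$ have outer words that differ in at least $d$ positions. At each such position, their blocks differ in at least $d^{t-1}$ symbols. The distance is therefore at least $d^t$.

The attack modifies at most $c$ blocks, each in at most $c^{t-1}$ symbols. It makes at most $s_t$ calls to the base maps, which gives the running time.

\textbf{Deception.}
We show that tests of size $T-C_0m^t$ have advantage at most $s_t\delta$, for a suitable absolute constant $C_0$. Let $\widehat P$ be the law obtained by drawing $a'\sim F_{\sigma\to\tau}(P_\sigma)$ and replacing each $a'_k$ by an independent sample of $P^{(t-1)}_{a'_k}$.

First compare $F^{(t)}_{\sigma\to\tau}(P^{(t)}_\sigma)$ with $\widehat P$, and condition on $(a,a')$. Since $a'$ depends only on $a$ and fresh coins, the input blocks remain independent with laws $P^{(t-1)}_{a_k}$. The output blocks are therefore independent. Block $k$ has law $P^{(t-1)}_{a'_k}$ if $a'_k=a_k$, and law $F^{(t-1)}_{a_k\to a'_k}(P^{(t-1)}_{a_k})$ otherwise.

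Replace the blocks of the second kind, one at a time, by samples of $P^{(t-1)}_{a'_k}$. In each step, the other blocks can be fixed by averaging, which does not enlarge the test. By induction, each step changes the acceptance probability by at most $s_{t-1}\delta$. The total change is at most $ms_{t-1}\delta$, and this remains true after averaging over $(a,a')$.

Next compare $\widehat P$ with $P^{(t)}_\tau$. They arise by applying the same random encoding to $F_{\sigma\to\tau}(P_\sigma)$ and to $P_\tau$. To implement the encoding, draw in advance an independent block from $P^{(t-1)}_{\rho}$ for every position $k$ and every $\rho\in\Sigma$, and select among these according to the outer word. Once the drawn blocks are fixed by averaging, each of the $m^t$ output symbols is a function of a single outer symbol. The encoding then costs at most $C_0m^t$ gates, with $C_0$ depending only on $|\Sigma|$. Since the base code is $(T,\delta)$-deceptive, this comparison contributes at most $\delta$. The total advantage is at most $ms_{t-1}\delta+\delta=s_t\delta$.

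\textbf{Circuits.}
In the circuit for $P_\sigma$, replace each leaf $\mathbf{1}[a_k=\rho]$ by a fresh copy of the circuit for $P^{(t-1)}_\rho$ on block $k$. The result is a smooth, decomposable tree. On blocks $x_1,\dots,x_m$, it computes
\[
\sum_aP_\sigma(a)\prod_{k=1}^mP^{(t-1)}_{a_k}(x_k)=P^{(t)}_\sigma(x_1,\dots,x_m).
\]
A substituted leaf for $(k,\rho)$ can be nonzero only if $x_k$ begins with $\rho$. Hence a node of the outer circuit can be nonzero only if it was nonzero on the word formed by the first symbols of the blocks. Determinism is therefore preserved. Each level adds at most $6$ to the depth and multiplies the number of leaves per attribute by at most $2|\Sigma|^D$.
\end{proof}

\subsection{Hardness of robust inference}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:subexp}]
We first give the construction for a general $t$. Put
\[
K_0:=|\Sigma|\,m^t,\qquad M:=K_0^{\lceil1/\epsilon\rceil},\qquad K:=MK_0,
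\]
so that $M\geq K^{1-\epsilon}$. For $y\in\{0,1\}\subset\Sigma$, a sample of $\PP_y$ consists of $M$ independent samples of $P^{(t)}_y$, with every symbol written as a one-hot vector of $|\Sigma|$ bits. This encoding doubles Hamming distances exactly.

\textbf{The circuit.}
The root is a sum with weights $1/2$. Its child for class $y$ is the product of $\mathbf{1}[Y=y]$ and $M$ copies of the circuit for $P^{(t)}_y$, with each leaf replaced by a product of $|\Sigma|$ bit indicators. This circuit is simple, has depth $O(t)$, and has $2^{O(t)}K$ leaves. The size of a tree is at most its depth times its number of leaves, so $|S|\leq2^{O(t)}K$. The first encoded symbol equals $Y$, which proves (a).

\textbf{The robust classifier.}
Assume that
\begin{equation}\label{eq:small}
m^t\eta=K_0\,2^{-4\lambda}\leq2^{-8}.
\end{equation}
Let $\bar V_y$ consist of the words in the support of $\PP_y$ in which at most $M/4$ of the copies lie outside $V^{(t)}_y$. By independence and a union bound over sets of copies,
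\[
1-\PP_y(\bar V_y)\leq2^M(2^{-8})^{M/4}=2^{-M}.
\]
For a word of $\bar V_0$ and a word of $\bar V_1$, there are at least $M/2$ copies that lie in $V^{(t)}_0$ in the first word and in $V^{(t)}_1$ in the second. Hence $\Ham(\bar V_0,\bar V_1)\geq Md^t$.

Set $R:=\lfloor Md^t/3\rfloor\geq Md^t/4$. The radius-$R$ neighborhoods of $\bar V_0$ and $\bar V_1$ are disjoint. A rule that outputs $y$ on the neighborhood of $\bar V_y$ has robust error at most $2^{-M}\leq2^{-K^{1-\epsilon}}$. This proves (b). Since $m=O(d)$, we also have $R\geq2^{-O(t)}K$.

\textbf{The attack.}
Let $F_y$ apply $F^{(t)}_{y\to1-y}$ independently to each copy. It runs in time $\poly(K)$, and the number of bits it changes is at most
\[
2Mc^t\leq2Md^t/g^t\leq8R/g^t .
\]
Suppose that $G$ is $(T,\delta)$-secure. Replace the attacked copies by samples of $P^{(t)}_{1-y}$, one at a time, and apply Lemmas~\ref{lem:base} and~\ref{lem:compose}. The one-hot encoding costs $O(K)$ gates, and $Mm^t\leq K$. The attack is therefore
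\begin{equation}\label{eq:security}
\bigl(T-\poly(\lambda)-O(K),\ K\delta\bigr)\text{-undetectable}.
\end{equation}

\textbf{Parameters for Theorem~\ref{thm:main}.}
Take $t:=\lceil\log(8\Gamma)/\log g\rceil=O(\log\Gamma)$. The budget is at most $R/\Gamma$, the size is $O(K)$, and $R=\Omega(K)$. Since $t$ and $\epsilon$ are constants, $\lambda\leq K\leq\poly(\lambda)$. Thus \eqref{eq:small} holds for large $\lambda$. Assumption~\ref{as:owf} allows $T$ and $1/\delta$ to be arbitrarily large polynomials in $K$, so \eqref{eq:security} gives (c).

\textbf{Parameters for Theorem~\ref{thm:subexp}.}
Take $t:=\lceil\lambda^{\kappa/3}\rceil$. Since $\lambda\leq m\leq\poly(\lambda)$, we have $\log K=\Theta(t\log\lambda)$ and $\log\log K=\Theta(\log\lambda)$. Hence $t=\Theta(\log K/\log\log K)$. It follows that $|S|\leq K^{1+o(1)}$, that $R\geq K^{1-o(1)}$, and that $g^t/8\geq K^{\gamma/\log\log K}$ for some $\gamma>0$ and all large $\lambda$.

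Finally, $(\log K)^2=O(\lambda^{2\kappa/3}\log^2\lambda)=o(\lambda^\kappa)$. So \eqref{eq:small} holds for large $\lambda$, and \eqref{eq:security} with $T=1/\delta=2^{\lambda^\kappa}$ makes the attack $(K^{\log K},K^{-\log K})$-undetectable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Add one \emph{hub} attribute for each row and each column, and let $h_0\leq2DN$ be the number of hubs. A hub holds either a list of at most $D$ symbols or a special value $\bot$, so the alphabet still has constant size.

Extend $\mu_0$ to $\mu_0^+$ by letting each row hub list the attributes of its row, with all column hubs equal to $\bot$. Extend $\mu_1$ to $\mu_1^+$ by letting each column hub list the attributes of its column, with all row hubs equal to $\bot$.

Both are Bayesian networks on forests. In $\mu_0^+$, each row hub is a root and is the parent of the vertices in its row. In $\mu_1^+$, by \eqref{eq:mu1}, each $z_i$ is a root and is the parent of the hubs of the columns with index $i$; each column hub is the parent of the vertices in its column. All other attributes are isolated. Define
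\[
\PP_0:=\mu_0^+\otimes\mu_1^+,\qquad\PP_1:=\mu_1^+\otimes\mu_0^+ .
\]
These are again forests, and they become trees after adding edges on which the conditional distributions do not depend. They have $K=2(n+|U|+h_0)=O(N)$ attributes, and any single hub reveals the class.

Let $W_y^+$ be the extension of $W_y$ by its hubs. Words of $W_0^+$ and $W_1^+$ differ in every hub, so their distance is at least $d^+:=h_0+b+0.39N$. The sets $W_0^+\times W_1^+$ and $W_1^+\times W_0^+$ are thus at least $2d^+$ apart. Put $R:=\lceil d^+\rceil-1$, so that
\[
h_0+b+0.38N\leq R<d^+ .
\]
The radius-$R$ neighborhoods of the two sets are disjoint. Hence $\Err^*_R\leq2\cdot2^{-4\lambda}=2^{-K^{\Omega(1)}}$, and $R=\Omega(K)$.

The map $F_y$ applies $f_{01}$ to the half drawn from $\mu_0^+$ and recomputes the hubs of that half as in $\mu_1^+$. It changes at most $r:=h_0+b+0.01N$ attributes. Since $h_0+b\leq3DN$,
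\[
\frac Rr\geq1+\frac{0.37}{3D+0.01}\geq g .
\]
The hubs are efficiently computable from the other attributes. By Lemma~\ref{lem:pair}, both $F_0(\PP_0)$ and $F_1(\PP_1)$ are therefore indistinguishable from $\mu_1^+\otimes\mu_1^+$, and hence from each other. Every polynomial-size rule has accuracy $1/2+o(1)$ under this attack, which gives the bound on its robust error.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
Apply Theorem~\ref{thm:main} with the factor $(2\Gamma)^p$, and put $\ell:=R^{1/p}/2$. Round each coordinate of the perturbed input to the nearest bit. A coordinate is rounded incorrectly only if it has moved by at least $1/2$. A perturbation of $p$-norm at most $\ell$ therefore corrupts at most $(2\ell)^p=R$ attributes, and part (b) gives the robust classifier. The attack in part (c) flips at most $R/(2\Gamma)^p$ bits, so its $p$-norm is at most $R^{1/p}/(2\Gamma)=\ell/\Gamma$.
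\end{proof}

\end{document}
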